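# Input Growth under Nested Signal Temporal Logic Specifications: The Price of Preassigned Witness Times for Disturbed Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Yan, Ze, Wang and Pan encode nested signal temporal logic (STL) tasks by a control barrier function (CBF) with preassigned witness times, to be enforced without knowing the disturbance bound $D$. This paper measures the cost of such encodings by the growth in $D$ of the peak input. The plant is a chain of $k\ge2$ integrators disturbed in every channel, predicates act on its output, and time intervals have positive length. For arbitrary nesting and every growth rate at least $D^k$, we determine the best robustness that a causal controller can guarantee. For scalar outputs and formulas whose Until windows start after zero, we determine it for every rate at least $D$. It takes at most three values, and at the middle one Always and Eventually act as an infimum and a supremum over the output space. As a consequence, repeatedly visiting a ball from outside requires growth exactly $D^k$ in dimension two or more. In dimension one, growth $D\log^\beta D$ suffices exactly when $\beta>k-1$. In contrast, no finite family of output CBFs certifying this task can be enforced even with growth $D^k\log^{k-1}D$.

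## I. INTRODUCTION

Signal temporal logic (STL) [2] expresses timed requirements on continuous signals, such as reaching, revisiting and avoiding regions. Control barrier functions (CBFs) reduce these requirements to the invariance of a time-varying set [3].

Nested formulas have been treated by reachability analysis [4] and by explicit barriers [5]. The operator calculus of [6] gives necessary and sufficient conditions for their satisfaction, for plants without disturbances. Peng et al. [1] allow disturbances with an unknown bound $D$. They fix in advance a witness time for each Eventually operator and assemble one CBF along a tree of subformulas.

However, a controller that does not know $D$ must raise its input as the disturbance reveals itself, and [1] does not ask by how much. Related work addresses other questions. Reference [7] maximizes the disturbance set under which an STL task stays feasible. Funnel control [8] keeps a tracking error small without knowing $D$, and [9] compares the input of a feedback with the least input a plant needs when the uncertainty bounds are known.

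This paper asks what remains of a nested task when the input grows too slowly in $D$ for tracking to be possible. At relative degree two or more, the disturbance can then spoil any finite list of appointments. Each time, however, it must become larger, which lets the controller try again faster. The contributions are as follows.

- We determine the robustness that survives this contest, for arbitrarily nested formulas with intervals of positive length and growth at least $D^k$. For scalar outputs and Until windows starting after zero, we classify all growth rates that are at least linear (Theorem 1).
- We show that no finite family of output CBFs can exploit retries (Theorem 2), and that $D^k$ is optimal for reaching a ball in dimension two or more (Theorem 3). For visiting tasks, preassigned witness times thus cost a factor $D^{k-1}$ in dimension one and a logarithmic factor otherwise.

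Several tools are classical. For $k=2$, the two growth integrals used below are those of Osgood [10] and Nagumo [11]. We regard the tracking thresholds they express as tools; the contribution is the level between them. Raising a gain at switching times goes back at least to [12]. The idea that each side can insert finite patterns resembles the Banach–Mazur view of fairness [13]. Theorem 3 is a quantitative evasion argument in the style of [14].

Section II states the problem, Section III proves the results, Section IV gives examples, and Section V concludes.

**Notation:** $|\cdot|$ is the Euclidean or induced norm, and $\|\cdot\|$ is the essential supremum over $[0,T]$. A *signal* is a continuous map $[0,\infty)\to\mathbb R^p$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Signal Temporal Logic

Formulas are given by
$$\phi::=\top\mid\mu\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\phi_1\mathrm U_{[a,b]}\phi_2,$$
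where the predicate $\mu$ means $h_\mu(y)\ge0$. As usual, $\mathrm F_{[a,b]}\phi=\top\mathrm U_{[a,b]}\phi$ and $\mathrm G_{[a,b]}\phi=\neg\mathrm F_{[a,b]}\neg\phi$.

**Assumption 1.** Each $h_\mu:\mathbb R^p\to[-1,1]$ is 1-Lipschitz, and each interval satisfies $0\le a<b<\infty$.

Every closed region has such a predicate function, namely its clipped signed distance.

The robustness [15] is defined by $\rho_\top=1$, $\rho_\mu(y,t)=h_\mu(y(t))$, $\rho_{\neg\phi}=-\rho_\phi$, $\rho_{\phi_1\wedge\phi_2}=\min(\rho_{\phi_1},\rho_{\phi_2})$, and
$$\rho_{\phi_1\mathrm U_{[a,b]}\phi_2}(y,t)=\sup_{s\in[t+a,t+b]}\min\Big\{\rho_{\phi_2}(y,s),\ \inf_{[t,s]}\rho_{\phi_1}(y,\cdot)\Big\}.$$
Positive robustness implies satisfaction, and negative robustness implies violation. Fix $T>0$ at least as large as the time horizon of $\phi$. Induction on $\phi$ gives
$$|\rho_\phi(y,0)-\rho_\phi(y',0)|\le\|y-y'\|. \tag{1}$$
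In particular, a signal may be continued freely after $T$.

A formula is *simple* if it is built from $\top$ and predicates using $\neg$, $\wedge$, $\mathrm F$, $\mathrm G$, and operators $\mathrm U_{[a,b]}$ with $a>0$. The windows of $\mathrm F$ and $\mathrm G$ may start at zero, and the nesting depth is arbitrary.

### B. System Model and Controllers

Within the class $\dot x=f(x)+g(x)u+d$ of [1], consider
$$\dot x_i=x_{i+1}+d_i\quad(i<k),\qquad \dot x_k=f_0(x)+g_0(x)u+d_k,\qquad y=x_1, \tag{2}$$
where $x_i,d_i,u\in\mathbb R^p$. The initial state is fixed, and $y_0=y(0)$.

**Assumption 2.** The relative degree satisfies $k\ge2$. The maps $f_0,g_0$ are locally Lipschitz, $f_0$ has at most linear growth, and $g_0,g_0^{-1}$ are bounded.

**Definition 1.** A *controller* is a map $d\mapsto u$ between bounded measurable functions on $[0,T]$ such that $u|_{[0,t]}$ depends only on $d|_{[0,t]}$. A *growth rate* is a nondecreasing function $\Gamma$ on $[1,\infty)$ with $\Gamma(D)\ge D$. A controller *has growth* $\Gamma$ if, for some $C\ge1$,
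$$\|d\|\le D\ \Longrightarrow\ \|u\|\le C\,\Gamma(D)\qquad\text{for all }D\ge1. \tag{3}$$

This covers well-posed static, adaptive, hybrid and observer-based feedbacks. By extending $d$ by zero, (3) also holds on every initial interval $[0,t]$.

### C. Problem Statement

The objective is to find
$$\rho^\star(\Gamma)=\sup_{\text{controllers of growth }\Gamma}\ \ \inf_{d\text{ bounded}}\ \rho_\phi(y,0).$$
Let $\rho^-$ and $\rho^+$ be the infimum and supremum of $\rho_\phi(y,0)$ over all signals starting at $y_0$. Clearly $\rho^-\le\rho^\star(\Gamma)\le\rho^+$.

For $q\in\{1,k\}$, put
$$I_q(\Gamma)=\int_1^\infty\Big(\frac{D^q}{\Gamma(D)}\Big)^{\frac1{k-1}}\frac{\mathrm dD}{D}.$$
Then $I_1\le I_k$. For $\Gamma(D)=D^q(1+\log D)^\beta$ with $\beta\ge0$, the integral $I_q$ is finite exactly when $\beta>k-1$.

**Lemma 1.**

i) If $D_j=K^jD_0$ with $K>1$ and $D_0\ge1$, then $I_q(\Gamma)<\infty$ if and only if $\sum_j(D_j^q/\Gamma(D_j))^{1/(k-1)}<\infty$.

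ii) The substitution $v=f_0(x)+g_0(x)u$ preserves causality and growth rates in both directions.

*Proof.* Part i) follows by bounding the integrand on each $[D_j,D_{j+1}]$, using the monotonicity of $\Gamma$. For ii), Grönwall's inequality on $[0,T]$ gives a constant $C'$ with
$$\|v\|\le C'(1+\|d\|+\|u\|),\qquad \|u\|\le C'(1+\|d\|+\|v\|). \tag{4}$$
Both substitutions are causal, and $\Gamma(D)\ge D\ge1$. ∎

All proofs below therefore take $f_0=0$ and $g_0=I$.

## III. MAIN RESULTS

We first analyze nested formulas on signals that repeat a pattern frequently. We then show when the disturbance, and when the controller, can produce such signals.

### A. Nested Formulas on Recurrent Signals

**Definition 2.** A *route* is a continuous map $\pi:[0,1]\to\mathbb R^p$. A signal *runs* $\pi$ on $[s,s']$ if it equals $\pi\circ\theta$ there, for an increasing homeomorphism $\theta:[s,s']\to[0,1]$. A route *contains* $\pi$ if it runs $\pi$ on a subinterval. The set $\mathcal R(\pi,\eta)$ consists of the signals that run $\pi$ inside every time interval of length $\eta>0$.

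Any finitely many routes are contained in a single route, obtained by joining them with segments. Define
$$\rho^0=\sup_{\pi,\eta}\ \inf\{\rho_\phi(y,0):\ y\in\mathcal R(\pi,\eta),\ y(0)=y_0\}. \tag{5}$$
This is the robustness secured by repeating one route often, whatever happens between repetitions. It satisfies $\rho^-\le\rho^0\le\rho^+$.

Call $(y,t)$ and $(y',t')$ *$\pi$-matched* if $y$ and $y'$ run a common route containing $\pi$, on intervals starting at $t$ and $t'$ respectively. The next result says that on sufficiently recurrent signals, a formula sees only such an initial route.

**Proposition 1.** Under Assumption 1, for every $\phi$ and $\delta>0$ there is a pair $(\pi,\eta)$ such that
$$|\rho_\phi(y,t)-\rho_\phi(y',t')|\le\delta$$
whenever $y,y'\in\mathcal R(\pi,\eta)$ and $(y,t),(y',t')$ are $\pi$-matched.

*Proof.* The property persists if $\eta$ is decreased or $\pi$ is replaced by a route containing it. We use induction on $\phi$. Predicates, $\top$, negation and conjunction are immediate.

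Let $\phi=\phi_1\mathrm U_{[a,b]}\phi_2$, and write $\rho_i=\rho_{\phi_i}$. Let $(\pi_0,\eta_0)$ work for both subformulas with tolerance $\delta$. Since $\delta$ is arbitrary, it suffices to obtain tolerance $5\delta$ for $\phi$.

Put $m=\inf\rho_1$ and $M=\sup\rho_2$, both over $\mathcal R(\pi_0,\eta_0)\times[0,\infty)$. For each extremum, choose a signal and a time attaining it within $\delta$. Let $\gamma_1,\gamma_2$ be the routes these signals run during the next $\eta_0$ time units. Both routes contain $\pi_0$. By the induction hypothesis, every $y\in\mathcal R(\pi_0,\eta_0)$ satisfies
$$\begin{aligned}\rho_1(y,\sigma)&\le m+2\delta&&\text{if a run of }\gamma_1\text{ starts at }\sigma,\\ \rho_2(y,\sigma)&\ge M-2\delta&&\text{if a run of }\gamma_2\text{ starts at }\sigma.\end{aligned} \tag{6}$$
Let $\pi$ contain $\gamma_1$ and $\gamma_2$. Take $\eta\le\min(\eta_0,b-a)$, and also $\eta\le a$ if $a>0$. Let $y,y'\in\mathcal R(\pi,\eta)$.

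***Case I: $a>0$.*** A run of $\gamma_1$ starts in $[t,t+a]$, and a run of $\gamma_2$ starts in $[t+a,t+b]$. Hence
$$\min(m,M-2\delta)\le\rho_\phi(y,t)\le\min(m+2\delta,M).$$
The same holds for $(y',t')$, so the two values differ by at most $4\delta$.

***Case II: $a=0$.*** Define the nondecreasing function
$$S(s)=\sup_{\tau\in[t,s]}\min\Big\{\rho_2(y,\tau),\ \inf_{[t,\tau]}\rho_1(y,\cdot)\Big\},$$
so that $\rho_\phi(y,t)=S(t+b)$. Suppose a run of $\gamma_2$ starts at $\sigma\ge t$. By (6), every term with $\tau>\sigma$ exceeds the term with $\tau=\sigma$ by at most $2\delta$. Thus $S(\sigma)\ge S(\infty)-2\delta$. One such $\sigma$ lies in $[t,t+b]$, so $S(t+b)\ge S(\infty)-2\delta$ as well. Therefore
$$|\rho_\phi(y,t)-S(\sigma)|\le2\delta\quad\text{for every such }\sigma.$$
The same holds for $y'$ and its function $S'$.

Now choose $\sigma,\sigma'$ as the starts of corresponding runs of $\gamma_2$ inside the common route. Corresponding times in $[t,\sigma]$ and $[t',\sigma']$ are $\pi_0$-matched, because the rest of the common route contains $\gamma_2$. Hence $|S(\sigma)-S'(\sigma')|\le\delta$, and the total difference is at most $5\delta$. ∎

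For a simple formula, $\rho^0$ can be computed along the syntax tree. Define functions $H_\phi$ on $\mathbb R^p$ by
$$\begin{gathered}H_\top=1,\qquad H_\mu=h_\mu,\qquad H_{\neg\psi}=-H_\psi,\qquad H_{\psi_1\wedge\psi_2}=\min(H_{\psi_1},H_{\psi_2}),\\ H_{\mathrm G\psi}=\inf_{\mathbb R^p}H_\psi,\qquad H_{\mathrm F\psi}=\sup_{\mathbb R^p}H_\psi,\qquad H_{\psi_1\mathrm U\psi_2}=\min\big(\inf H_{\psi_1},\sup H_{\psi_2}\big).\end{gathered} \tag{7}$$

**Proposition 2.** Under Assumption 1, let $\phi$ be simple and $\delta>0$. There are a finite set $Z\subset\mathbb R^p$ and $\eta>0$ with the following property. If $y$ visits every point of $Z$ in every interval of length $\eta$, then $|\rho_\phi(y,t)-H_\phi(y(t))|\le\delta$ for all $t$. Consequently, $\rho^0=H_\phi(y_0)$.

*Proof.* For each subformula $\psi$, put into $Z$ two points where $H_\psi$ is within $\delta'$ of its infimum and of its supremum. Take $\eta$ smaller than every $b-a$ and every positive $a$ in $\phi$. Then $Z$ is visited in each window $[t+a,t+b]$, and also in $[t,t+a]$ when $a>0$. By induction, each temporal operator increases the error by at most $\delta'$, and Boolean operators do not increase it. A small $\delta'$ gives the first claim.

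Taking a route through $Z$ in (5) gives $\rho^0\ge H_\phi(y_0)-\delta$. Conversely, every $\mathcal R(\pi',\eta')$ contains a signal from $y_0$ that also visits $Z$ as required. Hence $\rho^0\le H_\phi(y_0)+\delta$. ∎

### B. Disturbances That Steer the Output

In this subsection, a controller of growth $\Gamma$ with constant $C$ is fixed. The constructed disturbances use only the channel $d_1$. The first lemma steers the output for a short time, and the second steers it over the whole horizon.

**Lemma 2.** Suppose $I_k(\Gamma)=\infty$. For all $B\ge1$ and $\delta,\Delta>0$, there is $\tau\in(0,\Delta]$ with the following property. Let $t_0\in[0,T-\tau]$, let $|d|\le B$ on $[0,t_0]$, and let $|x(t_0)|\le B$. For every $B$-Lipschitz route $\gamma$ starting at $y(t_0)$, some bounded continuation of $d$ keeps $y$ within $\delta$ of a run of $\gamma$ on $[t_0,t_0+\tau]$.

*Proof.* Set
$$\omega=\min\Big\{1,\Delta,\frac{\delta}{B(k+C)}\Big\},\qquad D_j=2^jB,\qquad \sigma_j=\omega\Big(\frac{D_j}{\Gamma(D_j)}\Big)^{\frac1{k-1}}\le\omega.$$
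By Lemma 1, there is $J$ with $\sum_{j\le J}D_j\sigma_j\ge2B$. For $0\le s\le\max_{j\le J}\sigma_j$, let
$$\chi(s)=\max\{D_j:\ j\le J,\ \sigma_j\ge s\}.$$
This is a nonincreasing step function with $\chi\ge B$, and
$$s^{k-1}\Gamma(\chi(s))\le\omega^{k-1}\chi(s). \tag{8}$$
Since the $D_j$ double, $\chi(s)\ge\frac12\sum_{j\le J}D_j\mathbf 1_{\{s\le\sigma_j\}}$. Thus $\int_0^\tau\chi=B$ for some $\tau\in(0,\omega]$.

Put $t_1=t_0+\tau$. On $[t_0,t_1]$, choose
$$\theta(t)=\frac1B\int_{t_0}^t\chi(t_1-s)\,\mathrm ds,\qquad d_1(t)=\frac{\mathrm d}{\mathrm dt}\gamma(\theta(t)).$$
The disturbance on $[0,t]$ is bounded by $\chi(t_1-t)$. Hence $|u(t)|\le C\Gamma(\chi(t_1-t))$ almost everywhere. Integrating (2) and using (8) gives
$$|y(t)-\gamma(\theta(t))|\le B\sum_{i=1}^{k-1}\tau^i+C\int_0^\tau s^{k-1}\Gamma(\chi(s))\,\mathrm ds\le B(k+C)\omega\le\delta.\qquad∎$$

**Lemma 3.** Suppose $I_1(\Gamma)=\infty$. For every Lipschitz signal $r$ from $y_0$ and every $\delta>0$, some bounded disturbance yields $\|y-r\|\le\delta$.

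*Proof.* On a time grid $(t_n)$ of step $\Delta$, set $d_1(t)=\dot r(t)-x_2(t_n)$ for $t\in[t_n,t_{n+1})$. We bound the state independently of $\Delta$.

Let $D_0$ exceed $1$, $|x(0)|$ and $\|\dot r\|$. Put
$$D_j=2^{(k-1)j}D_0,\qquad\lambda_j=\big(\Gamma(2D_j)/D_j\big)^{\frac1{k-1}}\ge1,$$
$$\mathcal B_j=\{(x_2,\dots,x_k):\ |x_i|\le D_j\lambda_j^{i-2}\ \text{ for }2\le i\le k\}.$$
Monotonicity of $\Gamma$ gives $\lambda_{j-1}\le2\lambda_j$, so $\mathcal B_{j-1}\subset\frac12\mathcal B_j$. The state starts in $\mathcal B_0$.

Until the state first leaves $\mathcal B_j$, we have $|d|\le2D_j$ and thus $|u|\le CD_j\lambda_j^{k-1}$. Each scaled coordinate $x_i/(D_j\lambda_j^{i-2})$ then moves at speed at most $C\lambda_j$. The first exits from $\mathcal B_{j-1}$ and $\mathcal B_j$ are therefore at least $1/(2C\lambda_j)$ apart.

By Lemma 1, $\sum_j1/\lambda_j=\infty$. The state consequently stays in some $\mathcal B_J$ throughout $[0,T]$, with $J$ independent of $\Delta$. So $x_2$ has a Lipschitz constant $L$ independent of $\Delta$, and $\|y-r\|\le LT\Delta$. A small $\Delta$ finishes the proof. ∎

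### C. Disturbance Rejection Using Restarted Barriers

One state feedback gives all the upper bounds on the input. It allows its barrier to reach zero, and then restarts at a higher level.

***Step 1.* Initialization.** Choose a Hurwitz polynomial $s^k+c_ks^{k-1}+\dots+c_1$, and let $A$ be its block companion matrix on $(\mathbb R^p)^k$. Lyapunov's equation gives a norm $V(\xi)=(\xi^TP\xi)^{1/2}$ and constants $c\ge1$, $\alpha>0$ such that
$$|\xi|\le V(\xi)\le c|\xi|,\qquad \xi^TPA\xi\le-\alpha V(\xi)^2.$$
Set $\kappa=3c/\alpha$ and $K=(2c)^{k-1}$. For design parameters $\Lambda\ge1$ and $D_0\ge\max\{1,c|x(0)|/\kappa\}$, define for $j\ge1$
$$D_j=K^jD_0,\qquad\lambda_j=\Lambda\Big(\frac{\Gamma(D_{j-1})}{D_{j-1}}\Big)^{\frac1{k-1}},\qquad e_j=\frac{\kappa D_j}{\lambda_j}.$$
Stage 1 starts at $t_1=0$.

***Step 2.* Stage $j$.** At its starting time $t_j$, select a $D_j$-Lipschitz reference $r_j$ with $r_j(t_j)=y(t_j)$. Apply
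$$\xi_1=\lambda_j(y-r_j),\qquad\xi_i=\lambda_j^{2-i}x_i\quad(i\ge2),\qquad u=-\lambda_j^{k-1}\sum_{i=1}^kc_i\xi_i.$$

***Step 3.* Restart.** When the barrier $\kappa D_j-V(\xi)$ reaches zero, start stage $j+1$.

**Proposition 3.** For any causal selection of the references, each bounded disturbance produces finitely many stages, and the controller has growth $\Gamma$. During stage $j$, $|y-r_j|\le e_j$.

*Proof.* The first barrier is positive at time zero by the choice of $D_0$. At a restart, $\xi_1$ becomes zero. Since $\lambda_j/\lambda_{j+1}\le K^{1/(k-1)}$, the new value of $V$ is at most
$$cK^{\frac{k-2}{k-1}}\kappa D_j=\tfrac12\kappa D_{j+1}.$$
Every stage thus starts with a positive barrier, and $|\xi|\le\kappa D_j$ throughout stage $j$. This gives the error bound.

Within stage $j$,
$$\dot\xi=\lambda_j(A\xi+w),\qquad w=(d_1-\dot r_j,\ d_2/\lambda_j,\ \dots,\ d_k/\lambda_j^{k-1}).$$
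If $\|d\|\le D_j$, then $|w|\le2D_j$, so $\dot V\le\lambda_j(-\alpha V+2cD_j)$ wherever $V>0$. In that case $V$ never reaches $\kappa D_j$. Hence a stage $j\ge2$ occurs only if $\|d\|>D_{j-1}$.

The input in stage $j$ is at most a fixed multiple of $\lambda_j^{k-1}D_j=K\Lambda^{k-1}\Gamma(D_{j-1})$. For $j=1$ this is a constant, and for $j\ge2$ we have $\Gamma(D_{j-1})\le\Gamma(\|d\|)$. This proves (3). ∎

### D. Optimal Robustness and the Limits of Output CBFs

**Theorem 1.** Under Assumptions 1 and 2, the following hold for every formula $\phi$ and growth rate $\Gamma$.

i) If $I_1(\Gamma)=\infty$, then $\rho^\star(\Gamma)=\rho^-$.

ii) If $I_k(\Gamma)=\infty$, then $\rho^\star(\Gamma)\le\rho^0$. Equality holds if, in addition, either

- (a) $\inf_{D\ge1}\Gamma(D)/D^k>0$, or
- (b) $p=1$, $\phi$ is simple, and $I_1(\Gamma)<\infty$.

iii) If $I_k(\Gamma)<\infty$, then $\rho^\star(\Gamma)=\rho^+$.

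*Proof.* Fix $\delta\in(0,1)$.

***Part i).*** By (1), $\rho^-$ is approached by Lipschitz signals from $y_0$. Apply Lemma 3 and (1).

***Part ii), upper bound.*** Fix a controller of growth $\Gamma$. Take $(\pi,\eta)$ from Proposition 1, decreasing $\eta$ so that $2T/\eta$ is an integer. By (5), some $y^*\in\mathcal R(\pi,\eta)$ from $y_0$ satisfies $\rho_\phi(y^*,0)\le\rho^0+\delta$. Let $\gamma_0$ be the route it runs on $[0,\eta]$. This route contains $\pi$.

At each time $s_n=n\eta/2<T$, the disturbance steers the output along a route $\gamma_n$. For $n\ge1$, this route joins $y(s_n)$ to $\pi(0)$ and then follows $\pi$. Approximate $\gamma_n$ within $\delta$ by a Lipschitz route with the same starting point, and apply Lemma 2 with $\Delta=\eta/4$ and $B$ large enough. Between these episodes, set $d=0$. There are finitely many episodes, so $d$ is bounded.

Let $\bar y$ be the exact run of $\gamma_n$ during episode $n$. Interpolate $\bar y-y$ linearly between episodes, and keep it constant from the last episode to $T$. Then $\|\bar y-y\|\le2\delta$. Continuing the runs of $\pi$ on the same schedule after $T$ gives $\bar y\in\mathcal R(\pi,\eta)$.

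The pairs $(\bar y,0)$ and $(y^*,0)$ are $\pi$-matched. Proposition 1 and (1) now give $\rho_\phi(y,0)\le\rho^0+4\delta$.

***Part ii)(a).*** Use the restarted controller designed for the rate $D^k$; it also has growth $\Gamma$. For this controller $e_j=\kappa K/\Lambda$. Choose $\Lambda$ so that $e_j\le\delta$.

Fix any $(\pi,\eta)$. Appending a segment to $\pi$ cannot decrease the infimum in (5), so assume $\pi(1)=\pi(0)$. Let $\tilde\pi$ be an $\ell$-Lipschitz route, $\ell\ge1$, within $\delta$ of $\pi$ and with the same endpoints. Let $r_j$ move straight to $\pi(0)$ at speed $D_j$, and then repeat $\tilde\pi$ in laps of duration $\ell/D_j$.

Choose $R$ so that $y_0$ and $\tilde\pi$ lie in the ball of radius $R$ about the origin. By convexity and $e_j\le1$, stage $j$ starts with $|y|\le R+j-1$. The total time in $[0,T]$ outside completed laps is therefore at most
$$\sum_{j\ge1}\frac{2R+j+\ell}{D_j}.$$
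Choose $D_0$ so that this sum is less than $\eta/6$. Each lap is then also shorter than $\eta/6$. The middle third of any subinterval of $[0,T]$ of length $\eta/2$ meets a completed lap, so the subinterval contains that lap.

Let $\bar y$ run $\pi$ exactly on each completed lap, and let $\bar y(0)=y_0$. Interpolate $\bar y-y$ as before, so that $\|\bar y-y\|\le2\delta$. After $T$, let $\bar y$ run $\pi$ in every interval of length $\eta/2$. Then $\bar y\in\mathcal R(\pi,\eta)$. By (1), the controller guarantees the infimum in (5) up to $2\delta$. Since $\pi,\eta,\delta$ were arbitrary, $\rho^\star(\Gamma)\ge\rho^0$.

***Part ii)(b).*** Take $Z$ and $\eta$ from Proposition 2, and choose $R$ with $Z\cup\{y_0\}\subset[-R,R]$. Use the restarted controller for $\Gamma$. Let $r_j$ move at speed $D_j$ to $R+e_j$, and then make laps to $-(R+e_j)$ and back at that speed.

During a completed lap, $y$ takes a value at least $R$ and a value at most $-R$. It therefore visits all of $Z$, however large the error $e_j$ is.

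By induction, $|y|\le R+2\sum_{l\le j}e_l$ in stage $j$. Since $K\ge2$, the time outside completed laps is at most
$$\sum_{j\ge1}\frac{6\big(R+\sum_{l\le j}e_l\big)}{D_j}\le\frac{12R}{D_1}+12\kappa\sum_{l\ge1}\frac1{\lambda_l}.$$
This quantity also bounds the duration of each lap. By Lemma 1, the last series converges, and it is proportional to $1/\Lambda$. Choose first $D_0$ and then $\Lambda$ to make the bound less than $\eta/6$.

As before, every subinterval of $[0,T]$ of length $\eta/2$ contains a completed lap. Continue $y$ after $T$ so that it visits $Z$ equally often. Proposition 2 gives $\rho_\phi(y,0)\ge\rho^0-\delta$.

***Part iii).*** Choose a Lipschitz signal $r$ from $y_0$ with $\rho_\phi(r,0)\ge\rho^+-\delta$. Use the restarted controller with $D_0\ge\|\dot r\|$ and
$$r_j(t)=r(t)+y(t_j)-r(t_j).$$
Then $\|y-r\|\le\sum_je_j$. By Lemma 1, this sum is finite, and it is proportional to $1/\Lambda$. For large $\Lambda$, (1) gives $\rho_\phi(y,0)\ge\rho^+-2\delta$. ∎

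**Remark 1.** Parts i) and iii) use only (1), so they also hold with point intervals $[a,a]$. For $p=1$ and simple $\phi$, the theorem covers every growth rate. The optimal robustness is then $\rho^-$, $H_\phi(y_0)$ or $\rho^+$, according as neither integral, only $I_1$, or both integrals converge.

The next theorem shows that the middle level cannot be reached by enforcing output CBFs. This remains true if the controller may choose among finitely many of them in hindsight.

**Theorem 2.** Under Assumption 2, let $\mathcal C_1(t),\dots,\mathcal C_N(t)\subset\mathbb R^p$ be closed sets for $t\in[0,T]$. Suppose some signal from $y_0$ leaves each $\mathcal C_i$ at some time. Suppose also that a controller of growth $\Gamma$ guarantees, for every bounded $d$, that
$$\exists i\ \ \forall t\in[0,T]:\quad y(t)\in\mathcal C_i(t).$$
Then $I_k(\Gamma)<\infty$.

*Proof.* Let $y^*$ be the given signal, with $y^*(s_i)\notin\mathcal C_i(s_i)$. Since the sets are closed, there is $\delta>0$ such that any output within $\delta$ of $y^*$ at all the times $s_i$ leaves every $\mathcal C_i$.

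Suppose $I_k(\Gamma)=\infty$. Treat the distinct positive times among the $s_i$ in increasing order. Assume $d$ is fixed up to $s$, initially $s=0$, and let $s'$ be the next time. Extend $d$ provisionally by zero. Let $B\ge1$ bound this disturbance, the resulting state, and the distance of the resulting output from $y^*(s')$.

Take $\tau$ from Lemma 2 with $\Delta=s'-s$. Apply that lemma at $t_0=s'-\tau$ to the segment from $y(t_0)$ to $y^*(s')$. This gives $|y(s')-y^*(s')|\le\delta$. After finitely many steps, we have a bounded disturbance that contradicts the guarantee. ∎

**Remark 2.** The first hypothesis holds whenever staying in any one $\mathcal C_i$ implies $\phi$, and some signal from $y_0$ violates $\phi$. It therefore covers every sound CBF $h(y,t)$ that is continuous in $y$, including those built as in [1], for all witness times and smoothing parameters.

Finally, condition (a) of Theorem 1 cannot be weakened in general when $p\ge2$, even if $D$ is known.

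**Theorem 3.** Under Assumption 2, let $p\ge2$ and $|y_0-z|>R>0$. There are $\nu,\bar D>0$ such that the following holds for each $D\ge\bar D$. If a controller satisfies $\|u\|\le\nu D^k$ whenever $\|d\|\le D$, then some such disturbance keeps $|y(t)-z|>R$ on $[0,T]$.

*Proof.* By (4), it suffices to treat the pure chain, and we may take $z=0$. Rescale time by $s=Dt$ and replace $x_i$ by $x_i/D^{i-1}$. The output is unchanged, the input is bounded by $\nu$, and the first channel admits any disturbance $w$ with $|w|\le1$.

Set $M=8k$, $N=2M(R+3)$ and $L=N^2$. Require $\nu(L+N)^k\le1$. At the times $s_n=3N+nL$, define the free prediction
$$Q_n(s)=\sum_{i=1}^kx_i(s_n)\frac{s^{i-1}}{(i-1)!}.$$
We maintain the property
$$|Q_n(s)|\ge2N\quad\text{for }s\in[0,N]. \tag{9}$$

On $[0,3N]$, use $w=y_0/|y_0|$. The rescaled initial values $x_i(0)$, $i\ge2$, tend to zero as $D\to\infty$. For large $\bar D$ and small $\nu$, the output is therefore as close as desired to $y_0+sw$, and $Q_0$ is as close as desired to $y_0+3Nw$ on $[0,N]$. So the ball is avoided during this phase, and (9) holds for $n=0$.

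Assume (9) at step $n$. Consider the two curves
$$-Q_n(s)/s\quad(N\le s\le L),\qquad -Q_n(L+s)/L\quad(0\le s\le N),$$
projected onto the first two coordinates. Since $\deg Q_n\le k-1$, each splits into at most $2k-1$ arcs on which both coordinates are monotone.

Divide $[-\frac12,\frac12]^2$ into $M^2$ equal open cells. Each arc meets at most $2M-1$ cells, so together they meet fewer than $8kM=M^2$. Let $w$ be the center of a missed cell, with its other coordinates zero. Then $|w|\le1$, and $w$ is at distance at least $1/(2M)$ from both curves.

Apply this constant $w$ on $[s_n,s_{n+1}]$. Up to errors of norm at most $\nu(L+N)^k\le1$,
$$y(s_n+s)=Q_n(s)+sw\quad(0\le s\le L),\qquad Q_{n+1}(s)=Q_n(L+s)+Lw\quad(0\le s\le N).$$
For $s\le N$, (9) gives $|y|\ge N-1>R$. For $N\le s\le L$, the choice of $w$ gives $|y|\ge N/(2M)-1>R$. Finally, $|Q_{n+1}|\ge L/(2M)-1\ge2N$ on $[0,N]$. The induction continues to the end of the horizon. ∎

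**Remark 3.** The restriction $k\ge2$ is essential. For $k=1$ and $e=y-r$, the feedback $u=-e/(\delta-|e|)$ keeps $|e|<\delta$ with $|u|\le\|d\|+\|\dot r\|$, because $|e|$ decreases whenever $|u|$ exceeds that bound. Linear growth then gives $\rho^\star=\rho^+$. The simulation in [1] has relative degree one. For $k\ge2$, the constraint in its quadratic program does not involve $u$, and Theorem 2 applies to any controller that replaces that program.

## IV. EXAMPLES

**Visiting a ball.** Let $h_\mu$ be the clipped signed distance of a closed ball of positive radius that does not contain $y_0$. The table gives the exact condition for some controller of growth $\Gamma$ to satisfy the task under all bounded disturbances.

| Task | $p=1$ | $p\ge2$ |
|---|---|---|
| $\mathrm F_{[a,b]}\mu$ or $\mathrm G_{[a,b]}\mathrm F_{[a',b']}\mu$ | $I_1(\Gamma)<\infty$ | $\inf\Gamma(D)/D^k>0$ |
| $\mathrm F_{[a,b]}\mathrm G_{[a',b']}\mu$ | $I_k(\Gamma)<\infty$ | $I_k(\Gamma)<\infty$ |
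| $\bigwedge_{i=1}^n\mathrm F_{[w_i,w_i]}\mu$, with all $w_i>0$ | $I_k(\Gamma)<\infty$ | $I_k(\Gamma)<\infty$ |

In the first row, (7) gives $\rho^0=\sup h_\mu>0$, while the constant signal gives $\rho^-<0$. Theorems 1 and 3 then apply. In the second row, $\rho^0=\inf h_\mu<0<\rho^+$, and Theorem 1 applies. The third row follows from Theorem 2 and Remark 1.

Rule 5 of [1], taken from [5], moves $\mathrm G\mathrm F\mu$ from the first row to the third. For a scalar double integrator, the original task is feasible with growth $D\log^\beta D$ exactly when $\beta>1$. The rewritten task is feasible with growth $D^2\log^\beta D$ exactly when $\beta>1$.

**Crossing a corridor.** Let
$$\phi=\mathrm F_{[0,1]}\big(\mu_0\wedge(\mu_1\mathrm U_{[0,1]}\mu_2)\big).$$
Suppose a route inside $\{h_{\mu_1}>0\}$ joins $\{h_{\mu_0}>0\}$ to $\{h_{\mu_2}>0\}$, and that $\inf h_{\mu_1}<0$. Taking this route and $\eta=1$ in (5) gives $\rho^0>0$, so growth $D^k$ suffices. Rule 1 of [1] replaces the Until by $\mathrm G_{[0,1]}\mu_1\wedge\mathrm F_{[0,1]}\mu_2$. Then (7) gives $\rho^0<0$, and $I_k(\Gamma)<\infty$ becomes necessary.

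**A task that cannot be improved.** The specification simulated in [1] is simple and has the obstacle-avoidance conjunct $\mathrm G_{[0,24]}\neg\mu_4$. Hence $\rho^0<0$ by (7). For the plant (2), every method needs $I_k(\Gamma)<\infty$. Under that condition, a fixed reference already approaches $\rho^+$. Freeing the witness times therefore saves no input growth for this task.

## V. CONCLUSION

For disturbed integrator chains of relative degree at least two, nested STL tasks with output predicates and intervals of positive length admit an intermediate level of guaranteed robustness. Restarted barriers approach this level with input growth $D^k$, and with nearly linear growth for scalar outputs and simple formulas. Finite families of output CBFs certifying a nontrivial task require strictly faster growth.

These statements concern growth rates up to task-dependent constants. Two cases are not settled in general: point intervals at the middle level, and rates with $I_1(\Gamma)<\infty$ but $\inf\Gamma(D)/D^k=0$ when the output is a vector or the formula is not simple.
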